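# Forgetting in Unsmoothed Relative Value Learning: Two Samples and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate relative value learning (ARVL) for average-reward continuous state MDPs smooths the empirical transition kernel, because that kernel has Dobrushin coefficient one. We ask whether the unsmoothed iteration contracts anyway. With $N$ sampled states, $M$ next states per action and $n$ nearest neighbors, do two runs that share their samples merge, and how fast, when $N$ grows and $M,n$ stay fixed? Under the assumptions made for ARVL, we show that they merge geometrically after $\log_{nM}\log N$ iterations as soon as $nM\ge2$. When transition densities may vanish, we find the exact critical value $\alpha_c$ of the Dobrushin coefficient $\alpha$ of the MDP. The worst-case merging time is $\log_{nM}\log N+O(1)$ below $\alpha_c$, at least polynomial in $N$ at $\alpha_c$, and $e^{\Theta(N)}$ above it. For $A\ge2$ actions and fixed $n$, the critical batch size has order $(1-\alpha)^{-(1-1/A)}$.

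## 1 INTRODUCTION

Relative value iteration for an average-reward Markov decision process (MDP) has no discount factor to make it contract. It relies on overlap between transition laws, measured by the Dobrushin coefficient $\alpha$. On a continuous state space, sampling destroys this overlap, since empirical laws drawn at different states have disjoint supports. Sharma, Jafarnia-Jahromi and Jain [20] observed this, and restored the overlap in their ARVL algorithm by kernel density estimation. Their guarantee holds in the limit of infinitely many next-state samples.

Empirical dynamic programming has been analyzed by stochastic dominance, for discounted problems in [12] and for the average criterion in [9, 10]. The unsmoothed continuous state algorithm in [19] uses truncation. These works bound the error when batches are large. For a fixed batch size the iterates form a Markov chain, whose invariant laws are studied in [3, 7, 8]. The geometric rates in [3, 8] come from a one-step contraction such as discounting provides. Recent average-reward guarantees [13, 21] concern finite MDPs and the distance to the optimal solution. In our setting, Hoeffding's inequality gives a contraction in expectation once $M$ exceeds a multiple of $(1-\alpha)^{-2}\log(NA)$. None of this tells us what happens when $M$ stays fixed and the number $N$ of sampled states grows.

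Related questions arise in probability. For $M=n=1$ the iteration is a random max-plus product. Loss of memory for such products in a fixed dimension is studied in [15], and a mean-field version in [5]. Unfolding the iteration gives a sparse sampling tree [14], and our threshold involves the AND-OR recursion familiar from game trees [18]. Dependence on boundary values in a noisy game tree is studied in [4]. Closest in spirit are the noise thresholds of [16] for storing a bit in a random layered circuit. Our lower bounds follow their pattern of a scalar recursion with a concentration estimate. Our upper bound must cover all rewards and initial functions, for which there is no closed recursion.

The main contribution of this paper is to determine when the unsmoothed iteration forgets its initial function, and how long this takes. Under the assumptions of [20], two samples per backup suffice. Without positivity of the densities there is a phase transition, which we locate exactly for all $n,M,A$ with $nM\ge2$. As far as we know, both statements are new. The proof rests on the fact that raising the value of a subtree selected by the maximization keeps it selected. We exploit this by a local modification argument of the kind used in percolation [2].

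Section 2 defines the operators and seminorms, and Section 3 states the results. Section 4 proves the upper bound and Section 5 proves the lower bounds.

## 2 PRELIMINARIES

### 2.1 Exact Bellman operator

Let $(\mathcal X,\mathcal A,r,P)$ be an MDP, where $\mathcal X\subset\mathbb R^d$ is compact with positive Lebesgue measure and $\mathcal A=\{1,\dots,A\}$. All sets are Borel, and all functions on $\mathcal X$ are bounded and Borel. Write $span(f)=\sup f-\inf f$ and

$$Tv(x)=\max_a\Big[r(x,a)+\int v\,dP(\cdot|x,a)\Big].$$

**Assumption 2.1.** *(a) The reward is bounded. There are $\Lambda\ge1$ and an absolutely continuous probability measure $\nu$ on $\mathcal X$ with $P(\cdot|x,a)\le\Lambda\nu$ for all $(x,a)$.*

*(b) For some $\alpha\in(0,1)$, we have $P(S|x,a)-P(S|x',a')\le\alpha$ for all $S,x,a,x',a'$.*

Part (b) makes $T$ an $\alpha$-contraction in span. Let $v^*$ be its fixed point modulo constants. We sometimes add the following condition.

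**Assumption 2.2.** *For every $\delta>0$ there is $\epsilon>0$ such that, for all $S,x,a,x',a'$, $P(S|x',a')\le\epsilon$ implies $P(S|x,a)\le\delta$.*

In [20], the reward is bounded and Lipschitz and (b) holds. The transition densities there are positive and satisfy $|p(z|x,a)-p(z|x',a)|\le L(z)\|x-x'\|$ with $L_p=\int L<\infty$.

**Lemma 2.1.** *The assumptions of [20] imply Assumptions 2.1 and 2.2.*

The proof is in the appendix.

### 2.2 Empirical Bellman operator with $n$ nearest neighbors

At iteration $k$ we draw *sites* $x_{k,1},\dots,x_{k,N}$ independently and uniformly from $\mathcal X$. We then draw independent samples $Y_{k,i,a,m}\sim P(\cdot|x_{k,i},a)$ for $m\le M$. Different iterations are independent. Let $\mathcal N_k(y)$ index the $n$ sites nearest to $y$, with ties broken by index. Define

$$\widehat G_kv(y)=\frac1n\sum_{i\in\mathcal N_k(y)}\max_a\Big[r(x_{k,i},a)+\frac1M\sum_{m=1}^Mv(Y_{k,i,a,m})\Big].$$

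Throughout, $b=nM$, $B=nMA$ and $\widehat G_{k:j}=\widehat G_k\cdots\widehat G_j$.

Given a run started from $v$, let $a_{k,i}$ be the smallest maximizing action at $x_{k,i}$. The *greedy operators* of the run are the random linear maps

$$Q_kf(y)=\frac1b\sum_{i\in\mathcal N_k(y)}\sum_{m=1}^Mf(Y_{k,i,a_{k,i},m}),\qquad Q_{k:1}=Q_k\cdots Q_1 .$$

**Lemma 2.2.** *Let $Q^\theta_k$ be the greedy operators of the run started from $w+\theta(v-w)$. Then*

$$\widehat G_{k:1}v-\widehat G_{k:1}w=\int_0^1Q^\theta_{k:1}(v-w)\,d\theta .$$

*Proof.* Each assignment of actions to the sites makes the value at $y$ an affine function of the initial function. By monotonicity, $\widehat G_{k:1}(\cdot)(y)$ is the maximum of these finitely many functions, and the greedy assignment attains it. Hence $\theta\mapsto\widehat G_{k:1}(w+\theta(v-w))(y)$ is convex and piecewise linear, with subgradient $Q^\theta_{k:1}(v-w)(y)$. □

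### 2.3 Contraction in expectation

Each $\widehat G_k$ is non-expansive in span. Almost surely its Lipschitz constant is exactly one whenever two points have disjoint neighbor sets: take $w=0$ and let $v$ be the indicator of the samples used by the first point. So $\widehat G_k$ is not a random contraction in the sense of [10, 20]. We therefore choose the functions before the samples are drawn.

**Definition 2.1.** *The contraction profile and the forgetting time are*

$$\beta_N(k)=\sup_{span(v-w)>0}\frac{\mathbb E\,span(\widehat G_{k:1}v-\widehat G_{k:1}w)}{span(v-w)},\qquad K_N=\min\{k:\beta_N(k)\le\tfrac12\}.$$

The profile is non-increasing and submultiplicative in $k$.

### 2.4 Entropic span

For $\tau>0$ let

$$\Phi_\tau(f)=\tau\log\int e^{f/\tau}d\nu,\qquad\Omega_\tau(f)=\Phi_\tau(f)+\Phi_\tau(-f).$$

Jensen's inequality gives $0\le\Omega_\tau(f)\le span(f)$, and Hölder's inequality gives

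$$\Phi_{\tau_1+\tau_2}(f_1+f_2)\le\Phi_{\tau_1}(f_1)+\Phi_{\tau_2}(f_2).\tag{1}$$

Taking $f_2=0$ shows that $\Phi_\tau$ is non-increasing in $\tau$. With $\gamma=\log(\Lambda A)$ and $\kappa=4+16\gamma$, define the *entropic span*

$$\|f\|_*=\inf_{\tau>0}\{\Omega_\tau(f)+\kappa\tau\}\le span(f).$$

This is a two-sided form of the entropic value-at-risk [1]. We tune it to obtain a contraction, much as the weighted norm is tuned in [11].

## 3 ALGORITHM AND THE MAIN RESULTS

The algorithm is ARVL with the density estimation step removed.

**Algorithm 1** Unsmoothed ARVL

Input: $N,M,n$ and an initial function $v_0$. For $k=1,2,\dots$

1. Draw $N$ sites, and $M$ next states for every site and action.
2. At each site, maximize the reward plus the sample mean of $v_{k-1}$.
3. Subtract the smallest of these $N$ values from all of them.
4. Let $v_k$ be the $n$-nearest-neighbor average of the results.

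Thus $v_k=\widehat G_{k:1}v_0$ modulo constants. Define

$$g(t)=\big(1-(1-t^M)^A\big)^n,\qquad\alpha_c=\inf_{0<t\le1}\frac{t}{g(g(t))}.\tag{2}$$

If each sample is good independently with probability $t$, then $g(t)$ is the probability that each of $n$ sites has an action whose samples are all good. The function $g$ is increasing and $B$-Lipschitz on $[0,1]$. For $A=1$ we have $\alpha_c=1$. For $n=1$ and $M=A=2$ we have $\alpha_c\approx0.848$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $b=nM\ge2$. Suppose also that either*

*(i) Assumption 2.2 holds, or*

*(ii) $\alpha<\alpha_c$.*

*Then there are $C,N_0$ and $\rho<1$ such that, for all $N\ge N_0$ and $k\ge0$,*

$$\beta_N(k)\le C\rho^{\,k-\log_b\log N}.$$

*In particular, $K_N\le\log_b\log N+O(1)$. In case (ii), $C$ and $\rho$ depend only on $n,M,A,\Lambda,\alpha$. In case (i), the modulus in Assumption 2.2 takes the place of $\alpha$. The number $N_0$ depends in addition on $\mathcal X$ and $\nu$. None of the constants depends on the reward.*

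The next theorem shows that the threshold, the delay $\log_b\log N$ and the condition $nM\ge2$ are all sharp.

**Theorem 3.2.** *Fix $n,M,A$. Let $\mathcal X=[0,1]\cup[3,4]$, let $\nu$ be uniform and let $\Lambda=2$. The following hold for all large $N$, with constants $c,C>0$ independent of $N$.*

*(a) Let $b\ge2$ and $\alpha_c\le\alpha<1$. There is a Lipschitz MDP satisfying Assumption 2.1 with $K_N\ge e^{cN}$ if $\alpha>\alpha_c$, and $K_N\ge cN^{1/10}$ if $\alpha=\alpha_c$.*

*(b) There is an MDP with $P(\cdot|x,a)\equiv\nu$ for which $K_N\ge\log_b\log N-C$ if $b\ge2$, and $K_N\ge cN^{1/5}$ if $b=1$.*

*(c) Every MDP satisfying Assumption 2.1(b), on any state space, has $K_N\le e^{CN}$.*

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, let $N\ge N_0$ and extend $(\widehat G_k)$ to $k\in\mathbb Z$. Modulo constants, the limit $\bar v_k=\lim_{j\to\infty}\widehat G_{k:-j}0$ exists almost surely and has integrable span. For every $v_0$,*

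$$\mathbb E\,span(v_k-\bar v_k)\le C\rho^{\,k-\log_b\log N}\,\mathbb E\,span(v_0-\bar v_0).$$

*The law of $\bar v_0$ is the unique invariant law of Algorithm 1 modulo constants.*

**Proposition 3.4.** *For fixed $A\ge2$, as $nM\to\infty$,*

$$1-\alpha_c\sim(1-A^{-2})\,A^{-2/(A^2-1)}\,(nM^A)^{-1/(A-1)}.$$

The last two statements are proved in the appendix. With two actions, the transition occurs near $nM^2=0.47/(1-\alpha)$. For fixed $n$, the critical batch size is therefore the square root of the mixing scale $1/(1-\alpha)$. The Hoeffding argument needs the square of that scale, and a factor $\log N$.

Forgetting is distinct from accuracy, which follows from a routine estimate under the assumptions of [20]. Let $L_r$ be the Lipschitz constant of the reward. Let $R_N$ be the expected maximum over $y$ of the distance to the $n$-th nearest site, and put $\xi=L_pR_N+\sqrt{2\log(2NA)/M}$. Hoeffding's inequality gives $\mathbb E\,span(\widehat G_1v-Tv)\le2L_rR_N+\xi\,span(v)$. If $\xi<1-\alpha$, stationarity then yields

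$$\mathbb E\,span(\bar v_0-v^*)\le\frac{2L_rR_N+\xi\,span(v^*)}{1-\alpha-\xi}.$$

So smoothing is not needed for accuracy either.

## 4 ANALYSIS: PROOF OF THEOREM 3.1

By Lemma 2.2, it suffices to show that $Q_{k:1}f$ flattens. We color each state according to whether $f$ is high or low there. We show that, for one of the two colors, the greedy operators rarely average over that color alone. We then turn this fact into a contraction of the entropic span. The hypotheses of Theorem 3.1 are in force throughout this section.

**The sampling tree.** Fix all the sites, a function $v$ and a partition $\mathcal X=\mathcal X^+\cup\mathcal X^-$. A tree of height $0$ rooted at $y$ is the state $y$, and has value $V=v(y)$. A tree of height $j\ge1$ rooted at $y$ has $B$ independent subtrees of height $j-1$. For each $i\in\mathcal N_j(y)$ and each $a$, there are $M$ of them *hanging below* $(x_{j,i},a)$, rooted at fresh samples from $P(\cdot|x_{j,i},a)$. Its value $V$ is given by the formula for $\widehat G_j$, applied to the values of these subtrees. Write $\mathbb T_j^y$ for its law, and $\mathbb T_j^{x,a}=\int P(dy|x,a)\,\mathbb T_j^y$.

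Starting from the root, select the smallest maximizing action at each site reached. This selects $b^h$ subtrees at depth $h$. For $\sigma\in\{+,-\}$, the tree is *$\sigma$-pure* if all its selected leaves lie in $\mathcal X^\sigma$. Call this event $E^\sigma$. We use the following monotonicity property.

> **(M)** If a selected subtree is replaced by a tree of the same height and at least the same value, then the root value does not decrease and all selections outside that subtree are unchanged.

Indeed, along the path to the root, the score of each selected action weakly increases while its competitors' scores stay fixed.

Call an upper set $I\subset\mathbb R$ *admissible* for $(\sigma,j,x,a,\epsilon)$ if $\mathbb T_j^{x,a}(V\in I,\text{ not }E^\sigma)\le\epsilon$. Define

$$s_j^\sigma(\epsilon)=\sup\big\{\mathbb T_j^{x,a}(V\in I,\ E^\sigma):\ (x,a)\in\mathcal X\times\mathcal A,\ I\text{ admissible}\big\}.$$

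Consider a $\sigma$-pure subtree of height $j$ and value $t$, hanging below $(x,a)$. It is *exposed* if $\mathbb T_j^{x,a}(V\ge t,\text{ not }E^\sigma)>\epsilon$, and *sheltered* otherwise. The values $t$ for which this probability is at most $\epsilon$ form an admissible upper set. Hence a subtree is sheltered with probability at most $s^\sigma_j(\epsilon)$.

**Resampling.** Exposed subtrees are rare in a pure tree.

**Lemma 4.1.** *In a tree of height $j+h$ with $h\ge1$, let $Z$ count the selected subtrees of height $j$ that are exposed. For every $y$ and every upper set $I$,*

$$\epsilon\,\mathbb E[Z;\ V\in I,\ E^\sigma]\le\mathbb T^y_{j+h}(V\in I,\text{ not }E^\sigma).$$

*Proof.* For a position $z$ at depth $h$, let $F_z$ be the event that $V\in I$ and that $z$ carries the only selected subtree at that depth which is not $\sigma$-pure. These events are disjoint and contained in $\{V\in I,\text{ not }E^\sigma\}$.

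Resample the subtree at $z$, including its root state, from its conditional law given the rest of the tree. This preserves the law of the whole tree. Suppose the original tree satisfies $V\in I$ and $E^\sigma$, with $z$ selected and exposed. With conditional probability greater than $\epsilon$, the new subtree has at least the old value and is not $\sigma$-pure. By (M), the new tree then lies in $F_z$. Therefore

$$\epsilon\,\mathbb P(V\in I,\ E^\sigma,\ z\text{ selected and exposed})\le\mathbb P(F_z).$$

Summing over $z$ proves the claim. □

**Competition between the colors.** Any two upper sets are nested. This forces one of the colors to give up the overlap between transition laws.

**Lemma 4.2.** *Let $\eta\in(0,1]$ and $u_j^\sigma=s_j^\sigma(\eta^j)$. For each $j\ge0$,*

$$u_{j+1}^\sigma\le g(u_j^\sigma)+2\eta\quad\text{for both signs},\qquad u_{j+1}^\sigma\le\alpha g(u_j^\sigma)+2\eta\quad\text{for at least one sign}.$$

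*Proof.* In a $\sigma$-pure tree of height $j+1$, either some selected child is exposed or all are sheltered. In the second case, each of the $n$ sites has an action with $M$ sheltered children, which has probability at most $g(u_j^\sigma)$. Lemma 4.1 with $h=1$ and $\epsilon=\eta^j$ gives

$$\mathbb T^y_{j+1}(V\in I,E^\sigma)\le g(u_j^\sigma)+\eta^{-j}\,\mathbb T^y_{j+1}(V\in I,\text{ not }E^\sigma).\tag{3}$$

Integrating against $P(dy|x,a)$, for admissible $I$, proves the first bound.

Suppose the second bound fails for both signs, with witnesses $(x,a,I)$ for $+$ and $(x',a',I')$ for $-$. By symmetry, assume $I\subset I'$. Let $\mu=P(\cdot|x,a)\wedge P(\cdot|x',a')$. Since $E^+$ and $E^-$ are disjoint,

$$\int\mu(dy)\,\mathbb T_{j+1}^y(V\in I,E^+)\le\mathbb T_{j+1}^{x',a'}(V\in I',\text{ not }E^-)\le\eta .$$

The measure $P(\cdot|x,a)-\mu$ has mass at most $\alpha$. Integrating (3) against it contributes at most $\alpha g(u_j^+)+\eta$. The total is at most $\alpha g(u_j^+)+2\eta$, a contradiction. □

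The two colors may share the factors $\alpha$ in any order. The next lemma shows that no order gives a lower threshold than alternation, which explains the composition $g\circ g$ in (2).

**Lemma 4.3.** *Let $\alpha<\alpha_c$. Start from $(1,1)$. At each step, apply $g$ to both coordinates and then multiply either one by $\alpha$. After $J$ steps, the smaller coordinate is at most $(\alpha/\alpha_c)^{J/2}$.*

*Proof.* Put $\varphi(z)=-\log g(e^{-z})$, $\Delta=-\log\alpha$ and

$$\Delta_c=-\log\alpha_c=\sup_{z\ge0}\{z-\varphi(\varphi(z))\}.$$

In logarithmic coordinates, each step applies $\varphi$ to both entries and adds $\Delta$ to one of them. If $A=1$, then $\varphi(z)=bz$ and $\Delta_c=0$. The sum of the entries then grows by at least $\Delta$ per step, which proves the claim.

Let $A\ge2$. With $q=1-e^{-Mz}$,

$$\varphi'(z)=\frac{nMA}{1+q^{-1}+\dots+q^{-(A-1)}},$$

which increases from $0$ to $b\ge2$. So $\varphi$ is increasing and convex, and $\Delta_c>0$ is attained at some $z_*>0$. Put $w_*=\varphi(z_*)$ and $\lambda=\varphi'(z_*)$. Optimality gives $\varphi'(w_*)=1/\lambda$. Since $\varphi(w_*)=z_*-\Delta_c<z_*$, we have $w_*<z_*$, and hence $\lambda\ge1$. The tangent lines at $z_*$ and $w_*$ give

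$$\varphi(z)\ge w_*+\lambda(z-z_*),\qquad\varphi(z)\ge z_*-\Delta_c+(z-w_*)/\lambda .$$

For entries $z_1\ge z_2$, define the potential $\Psi=\lambda z_1+z_2$. Whichever entry receives $\Delta$, the new potential is at least

$$\lambda\big(\varphi(z_2)+\Delta\big)+\varphi(z_1)\ \ge\ \lambda z_1+z_2+\lambda(\Delta-\Delta_c).$$

After $J$ steps, the larger entry is at least $\Psi/(\lambda+1)\ge J(\Delta-\Delta_c)/2$. □

**Proposition 4.4.** *For every $\delta>0$ there is $\ell\ge1$ with the following property. For all sites, all $v$ and all partitions, some sign $\sigma$ satisfies $\sup_y\mathbb T_\ell^y(E^\sigma)\le\delta$.*

*Proof.* Put $\delta_0=1/(16A^4)$. We first find $J$ and $\epsilon$, independent of the sites, $v$ and the partition, such that $\min_\sigma s_J^\sigma(\epsilon)\le\delta_0$.

In case (i), take $J=0$ and let $\epsilon$ correspond to $\delta_0$ in Assumption 2.2. Suppose both signs fail, with witnesses $(x,a,I)$ for $+$ and $(x',a',I')$ for $-$, where by symmetry $I\subset I'$. The set $S=\{v\in I\}\cap\mathcal X^+$ then has $P(S|x',a')\le\epsilon$ and $P(S|x,a)>\delta_0$, which is impossible.

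In case (ii), choose $J$ with $(\alpha/\alpha_c)^{J/2}\le\delta_0/2$. Put $\eta=\delta_0/(4B^J)$ and $\epsilon=\eta^J$. Since $g$ is increasing and $B$-Lipschitz, Lemmas 4.2 and 4.3 give

$$\min_\sigma u_J^\sigma\le(\alpha/\alpha_c)^{J/2}+2\eta B^J\le\delta_0 .$$

Now fix a sign with $s_J^\sigma(\epsilon)\le\delta_0$, and consider height $\ell=J+h$. Put $m=b^h$. On $E^\sigma$, each of the $m$ selected subtrees of height $J$ is exposed or sheltered. By Lemma 4.1 with $I=\mathbb R$, the probability that $E^\sigma$ holds and at least $m/2$ of them are exposed is at most $2/(\epsilon m)$.

A selection down to depth $h$ chooses actions at $n(1+b+\dots+b^{h-1})\le2m$ sites. So there are at most $A^{2m}$ possible selections. Given the states above depth $h$, the subtrees at that depth are independent, and each is sheltered with probability at most $\delta_0$. The probability that some selection contains at least $m/2$ sheltered subtrees is therefore at most $A^{2m}2^m\delta_0^{m/2}=2^{-m}$. Hence

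$$\mathbb T_\ell^y(E^\sigma)\le\frac2{\epsilon m}+2^{-m},$$

which is at most $\delta$ for large $h$. □

**From trees to $N$ sites.** For a run started from $v$, let $S^\sigma=\{y:Q_{\ell:1}\mathbf 1_{\mathcal X^\sigma}(y)=1\}$.

**Lemma 4.5.** *For every $\delta>0$ there are $\ell$ and $N_0$ such that the following holds for $N\ge N_0$. For every $v$ and every partition, there is a sign $\sigma$, depending on the randomness only through the sites, with $\mathbb E\,\nu(S^\sigma)\le\delta$.*

*Proof.* Take $\ell$ from Proposition 4.4 for $\delta/2$, and condition on the sites. Unfold the computation of $\widehat G_{\ell:1}v(y)$ from the root, level by level. It can be coupled to agree with a tree of law $\mathbb T_\ell^y$ unless two nodes of some height $j\ge1$ have intersecting neighbor sets. When the two agree, $y\in S^\sigma$ is the event $E^\sigma$.

Given the levels above them, two distinct nodes of the same height have independent states, with laws at most $\Lambda\nu$. So the coupling fails with probability at most $\Lambda^2B^{2\ell}\sum_{j\le\ell}\chi_j$, where

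$$\chi_j=(\nu\otimes\nu)\{(y,y'):\mathcal N_j(y)\cap\mathcal N_j(y')\ne\emptyset\}.$$

For almost every pair, $y$ and $y'$ are distinct points in the support of the uniform law. The balls of radius $\|y-y'\|/3$ around them then each contain $n$ sites with probability tending to one. Dominated convergence gives $\mathbb E\chi_j\to0$ as $N\to\infty$. Choose $\sigma$ to minimize $\mathbb E[\nu(S^\sigma)\mid\text{sites}]$, and take $N_0$ large. □

**Contraction in the entropic span.** The next bounds hold however the actions are selected.

**Lemma 4.6.** *Conditionally on the sites, for all $f$, $\tau>0$ and $j\ge0$,*

$$\mathbb E\,\Phi_{\tau/b^j}(Q_{j:1}f)\le\Phi_\tau(f)+2\gamma\tau,\tag{4}$$

$$\mathbb E\sup Q_1f\le\Phi_\tau(f)+\tau\log(NAM\Lambda).\tag{5}$$

*Proof.* Let $F=\int e^{f/\tau}d\nu$. For each $y$,

$$e^{b\,Q_1f(y)/\tau}\le\prod_{i\in\mathcal N_1(y)}\ \sum_a\ \prod_{m=1}^Me^{f(Y_{1,i,a,m})/\tau}.$$

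The right side has expectation at most $A^n(\Lambda F)^b$. Integrating over $y$ and applying Jensen's inequality gives $\mathbb E\,\Phi_{\tau/b}(Q_1f)\le\Phi_\tau(f)+\gamma\tau$. Iterating this, with $\sum_{i\ge0}b^{-i}\le2$, proves (4). For (5), bound $\sup Q_1f$ by $\tau\log\sum e^{f(Y)/\tau}$, where the sum runs over all $NAM$ samples, and apply Jensen's inequality. □

**Lemma 4.7.** *Take $\ell$ and $N_0$ from Lemma 4.5 with $\delta=e^{-2\kappa-2}$, and put $m=b^\ell$. For $N\ge N_0$, every initial function $v$ and every $f$,*

$$\mathbb E\,\|Q_{\ell:1}f\|_*\le\Big(1-\frac1{4m}\Big)\|f\|_* .$$

*Proof.* Write $Q=Q_{\ell:1}$ and fix $\tau>0$. Put $u=\Phi_\tau(f)$, $l=-\Phi_\tau(-f)$ and $W=u-l=\Omega_\tau(f)$. We show that

$$\mathbb E\|Qf\|_*\le\Big(1-\frac1{4m}\Big)W+\tau\Big(\log2+4\gamma+\frac\kappa m\Big).\tag{6}$$

For $W=0$ this follows from (4), so assume $W>0$. Let $\mathcal X^+=\{f\ge(u+l)/2\}$, with complement $\mathcal X^-$. Take $\sigma$ from Lemma 4.5 and condition on the sites. Suppose that $\sigma=+$. The other case is the same with $-f$ in place of $f$.

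Set $f'=f+\frac W2\mathbf 1_{\mathcal X^-}$. Since $f'\le u$ on $\mathcal X^-$, we have $\Phi_\tau(f')\le u+\tau\log2$. The weights of $Q$ are multiples of $1/m$, so $Q\mathbf 1_{\mathcal X^-}\ge1/m$ outside $S^+$. With $\omega=W/(2m)$, this gives

$$Qf\le Qf'-\omega+\omega\mathbf 1_{S^+}.$$

Put $\tau_1=\tau/m$ and $\tau_2=\omega/(2\kappa+2)$. Then $\Phi_{\tau_2}(\omega\mathbf 1_{S^+})\le\tau_2e^{2\kappa+2}\nu(S^+)$. By (1) and (4), conditionally on the sites,

$$\begin{aligned}\mathbb E\,\Phi_{\tau_1+\tau_2}(Qf)&\le u+\tau(\log2+2\gamma)-\omega+\tau_2e^{2\kappa+2}\,\mathbb E\,\nu(S^+),\\ \mathbb E\,\Phi_{\tau_1+\tau_2}(-Qf)&\le-l+2\gamma\tau .\end{aligned}$$

Add these two bounds and $\kappa(\tau_1+\tau_2)$, and average over the sites. The terms involving $\tau_2$ total at most $(\kappa+1)\tau_2=\omega/2$, which proves (6).

Finally, $\log2+4\gamma\le\kappa/4$ and $m\ge2$. So the right side of (6) is at most $(1-\frac1{4m})(W+\kappa\tau)$. Take the infimum over $\tau$. □

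**Proof of Theorem 3.1.** We may assume $N_0\ge3$. Let $j=\lceil\log_b\log N\rceil$. Apply (4) for $j$ iterations and (5) for one more, to both $f$ and $-f$. This gives

$$\mathbb E\,span(Q_{j+1:1}f)\le\Omega_\tau(f)+4\gamma\tau+2\tau b^{-j}\log(NAM\Lambda).$$

Since $b^j\ge\log N$, optimizing over $\tau$ bounds the left side by $C_0\|f\|_*$, where $C_0$ depends only on $A,M,\Lambda$.

For $k\ge j+1$, let $q=\lfloor(k-j-1)/\ell\rfloor$. Conditionally on the past, the remaining greedy operators are those of a fresh run started from the current iterate. So we may apply Lemma 4.7 to $q$ successive blocks and then use the preceding bound. Further iterations do not increase the span, and therefore

$$\mathbb E\,span(Q_{k:1}f)\le C_0\Big(1-\frac1{4b^\ell}\Big)^q span(f)$$

for every initial function. Lemma 2.2 gives the same bound for $\beta_N(k)$. Take $\rho=(1-\frac1{4b^\ell})^{1/\ell}$, and use $\beta_N(k)\le1$ for $k\le j$. □

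## 5 WORST-CASE PERFORMANCE: PROOF OF THEOREM 3.2

Let $\mathcal X_0=[0,1]$ and $\mathcal X_1=[3,4]$, with uniform laws $U_0$ and $U_1$. Write $|S|$ for Lebesgue measure. We use McDiarmid's inequality [17]. If a function of $N$ independent variables changes by at most $D$ when one variable changes, then it falls more than $\eta$ below its mean with probability at most $\exp(-2\eta^2/(ND^2))$.

**Lemma 5.1.** *Let $8/N\le\eta\le2/n$ and $R=8/(\eta N)$. Fix $e\in\{0,1\}$, and mark each site in $\mathcal X_e$ independently with probability $q$. Let $S$ be the set of $y\in\mathcal X_e$ whose $n$ nearest sites are all marked and within distance $R$. Then $|S|\ge q^n-2\eta$ with probability at least $1-e^{-\eta^4N/512}$.*

*Proof.* Since $R\le1$, the sites within distance $R$ of $y$ lie in $\mathcal X_e$. Their number is binomial with mean at least $4/\eta\ge2n$. By Chebyshev's inequality, it is less than $n$ with probability at most $\eta$. Hence $\mathbb E|S|\ge q^n-\eta$. Changing one site and its mark changes $|S|$ by at most $4R$, and McDiarmid's inequality applies. □

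**Proof of (a).** Here $A\ge2$, because $\alpha_c<1$. Let all actions be identical, with

$$\begin{aligned}r&=0,&P&=\alpha U_1+(1-\alpha)U_0&&\text{on }\mathcal X_0,\\ r&=1,&P&=U_0&&\text{on }\mathcal X_1.\end{aligned}$$

This MDP is Lipschitz and satisfies Assumption 2.1.

Start from $S_0^e=\mathcal X_e$. At iteration $k+1$, mark a site in $\mathcal X_e$ if some action has all its $M$ samples in $S_k^{1-e}$. Let $S_{k+1}^e$ be the resulting set in Lemma 5.1, and put $p_k^e=|S_k^e|$. Except with conditional probability $2e^{-\eta^4N/512}$,

$$p_{k+1}^0\ge g(\alpha p_k^1)-2\eta,\qquad p_{k+1}^1\ge g(p_k^0)-2\eta .\tag{7}$$

We claim that the runs started from $\mathbf 1_{\mathcal X_1}$ and $0$ stay at span distance $1$ for as long as these sets remain non-empty. For $\theta\in\{0,1\}$, define

$$(h_0^0,h_0^1)=(0,\theta),\qquad(h_{k+1}^0,h_{k+1}^1)=(h_k^1,\ 1+h_k^0).$$

Then $h_k^1-h_k^0\in\{0,1\}$ for all $k$. Non-emptiness implies that each interval contains at least $n$ sites, so every point has its neighbors in its own interval. By induction, $\widehat G_{k:1}(\theta\mathbf 1_{\mathcal X_1})\le h_k^e$ on $\mathcal X_e$, with equality on $S_k^e$. The difference between the pairs for $\theta=1$ and $\theta=0$ alternates between $(0,1)$ and $(1,0)$. This proves the claim.

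Put $t_k=\alpha p_k^1$. While (7) holds, we have $t_0=\alpha$, $t_1\ge\alpha(1-2\eta)$ and

$$t_{k+2}\ge\alpha\,g(g(t_k))-4B\eta .$$

Let $t_*=e^{-z_*}\in(0,1)$ attain the infimum in (2). Then $t_*=\alpha_cg(g(t_*))<\alpha$, so $t_0,t_1\ge t_*$ for small $\eta$.

If $\alpha>\alpha_c$, fix $\eta$ so small that $\alpha g(g(t_*))-4B\eta\ge t_*$ and $g(t_*)>2\eta$. Then $t_k\ge t_*$ and $p_k^0>0$ for as long as (7) holds. A union bound gives $\beta_N(k)\ge3/4$ for $k\le e^{\eta^4N/512}/8$.

If $\alpha=\alpha_c$, take $\eta=N^{-1/5}$. The polynomial $\alpha_c\,g\circ g$ is tangent to the identity at $t_*$. Hence $d_k=\max(t_*-t_k,0)$ satisfies

$$d_{k+2}\le d_k+Cd_k^2+4B\eta,\qquad d_0=d_1=0 .$$

It follows that $d_k\le\sqrt\eta$ for $k\le c/\sqrt\eta=cN^{1/10}$. The sets stay non-empty over this period, and the probability that (7) fails during it tends to zero. □

This example also limits the constants in Theorem 3.1(i). Replacing $P$ by $(1-\epsilon)P+\epsilon\nu$ gives an MDP that satisfies all the assumptions of [20]. It changes the law of the first $k$ iterations by at most $kNAM\epsilon$ in total variation. So even among those MDPs, the constants cannot be uniform over Dobrushin coefficients at most $\alpha$ once $\alpha\ge\alpha_c$.

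**Proof of (b).** Let $P\equiv\nu$, with reward $2$ for action $1$ and $0$ otherwise. The runs started from $\mathbf 1_{\mathcal X_1}$ and $0$ always have span at most $1$, so both always select action $1$. Their difference is $Q_{k:1}\mathbf 1_{\mathcal X_1}$.

Fix $e\in\{0,1\}$ and start from $S_0=\mathcal X_e$. At iteration $k+1$, mark a site if all its samples for action $1$ lie in $S_k$. Let $S_{k+1}$ be the union of the sets given by Lemma 5.1 on the two intervals, with $\eta=N^{-1/5}$. The difference of the runs equals $e$ on $S_k$. With probability tending to one, for both values of $e$ and all $k\le N$, the numbers $p_k=\nu(S_k)$ satisfy

$$p_0=\tfrac12,\qquad p_{k+1}\ge p_k^b-2\eta .$$

If $b=1$, then $p_k>0$ for $k<N^{1/5}/4$. If $b\ge2$, induction gives $p_k\ge2\cdot4^{-b^k}$ whenever $4^{-b^k}\ge\eta$. This covers all $k\le\log_b\log N-C$. In either range, the difference takes both values $0$ and $1$. □

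**Proof of (c).** Split $\mathcal X$ into $\mathcal X^+$ and $\mathcal X^-$ at the midpoint of the range of $v-w$. Assumption 2.1(b) gives

$$\inf_{x,a}P(\mathcal X^+|x,a)+\inf_{x,a}P(\mathcal X^-|x,a)\ge1-\alpha .$$

So with probability at least $((1-\alpha)/2)^{NAM}$, all samples of one iteration fall in the same part. On this event the span of the difference is at least halved. Thus $\beta_N(1)\le1-\frac12((1-\alpha)/2)^{NAM}$, and submultiplicativity gives the bound. □

## 6 CONCLUSIONS

Empirical transition laws on a continuous state space do not overlap, yet relative value iteration built from them forgets its initial function. Under the assumptions of ARVL, this needs only two samples per backup and $\log_{nM}\log N+O(1)$ iterations. Under domination and the Dobrushin condition alone, it is guaranteed exactly when $\alpha<\alpha_c$. Above the threshold, maximization over samples can sustain a period-two orbit in an aperiodic MDP for an exponentially long time. In our example all actions are identical, and deleting the duplicates reduces the forgetting time to $O(\log\log N)$.

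We have not optimized $C$, $\rho$ or $N_0$, and the values given by the proof are too weak for practical use. We also do not know the exact order of the worst-case forgetting time at $\alpha=\alpha_c$.

## APPENDIX

**Proof of Lemma 2.1.** Fix $x_0\in\mathcal X$. Every transition density is bounded by the integrable function $\sum_ap(\cdot|x_0,a)+L(\cdot)\operatorname{diam}\mathcal X$. Normalizing this function gives $\nu$ and $\Lambda$.

Suppose Assumption 2.2 fails. Then there are $\delta>0$ and sequences with $P(S_j|x_j',a_j')\to0$ and $P(S_j|x_j,a_j)>\delta$. Along a subsequence, $a_j'=a'$ and $x_j'\to x'$. The kernel is Lipschitz in total variation, so $P(S_j|x',a')\to0$. Positivity of the density gives $\nu\ll P(\cdot|x',a')$, and hence $\nu(S_j)\to0$. This contradicts $\delta<\Lambda\nu(S_j)$. □

**Proof of Corollary 3.3.** We use backward iteration, as in [6]. Since $span(\widehat G_k0)\le span(r)$,

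$$\mathbb E\,span\big(\widehat G_{k:k-j}0-\widehat G_{k:k-j+1}0\big)\le\beta_N(j)\,span(r)\qquad(j\ge1).$$

These bounds are summable, so $\bar v_k$ exists and has integrable span. By continuity, $\bar v_k=\widehat G_k\bar v_{k-1}$ modulo constants, so its law is invariant. The function $\bar v_0$ is independent of $\widehat G_1,\widehat G_2,\dots$, and Theorem 3.1 gives the stated inequality. Conditioning on the initial function shows that $span(v_k-\bar v_k)\to0$ in probability for any independent random $v_0$. This gives uniqueness. □

**Proof of Proposition 3.4.** Let $D=(nM^A)^{1/(A-1)}$, and put $\psi(u)=D\varphi(u/D)$, where $\varphi(z)=-n\log(1-(1-e^{-Mz})^A)$. Since $M/D=(nM)^{-1/(A-1)}\to0$, we have $\psi(u)\to u^A$ locally uniformly. The concave functions $u-\psi(\psi(u))$ vanish at $0$ and converge locally uniformly to $u-u^{A^2}$, which is negative for $u>1$. Their maxima therefore converge:

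$$D\log(1/\alpha_c)\to\max_{u\ge0}\,(u-u^{A^2})=(1-A^{-2})A^{-2/(A^2-1)}.$$

Since $D\to\infty$, we also have $\log(1/\alpha_c)\sim1-\alpha_c$. □
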